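\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cA}{\mathcal{A}}
\def\hat{\widehat}
\def\tilde{\widetilde}
\def\bar{\overline}
\begin{document}

\title{Global Finite Termination of the Semi-Smooth Newton Algorithm for SCAD and MCP: Sharp Iteration Bounds and the Exact Cycling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semi-smooth Newton (SSN) algorithm of Shi, Huang, Jiao and Yang for SCAD and MCP penalized regression is known to converge superlinearly once it is close enough to a Karush-Kuhn-Tucker (KKT) point. We prove a global and exact version of this result for the same undamped iteration. Let the regression vector have $s$ nonzero entries and let $\gamma$ be the concavity parameter. Suppose that a restricted isometry constant of order proportional to $s$ is below $(\gamma-1)/(2\gamma)$ for MCP, or below $\min\{1/2,(2\gamma-4)/(3\gamma-2)\}$ for SCAD. Started from zero and warm started along a geometric grid, SSN then finds the sparse KKT point exactly in $O(s)$ steps at each penalty level above the noise. No minimum signal strength or nondegeneracy is required. The order $s$ cannot be improved, and neither can the two thresholds, since SSN can cycle above them. Under Gaussian noise the number of steps is logarithmic with high probability. We also find the exact threshold below which a single step per grid point recovers the oracle estimator. For random designs our conditions hold with $O(s\log(ep/s))$ observations, whereas earlier global guarantees for active set Newton methods with these penalties need order $s^2$.
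\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper determines when, and in how many steps, a semi-smooth Newton method solves concavely penalized least squares. The data follow the model
\begin{equation}\label{model}
y=X\beta^\dag+\varepsilon ,
\end{equation}
where $X\in\mathbb R^{n\times p}$ has columns $X_i$ of unit length and $\beta^\dag$ has support $\cA$ of size $s\ge1$. The estimator is defined through
\begin{equation}\label{obj}
\min_{\beta\in\mathbb R^p}\ Q_\lambda(\beta)=\frac12\|X\beta-y\|_2^2+\sum_{i=1}^pP(\beta_i;\lambda,\gamma),
\end{equation}
with the smoothly clipped absolute deviation (SCAD) penalty \cite{fanli} or the minimax concave penalty (MCP) \cite{zhang}:
\begin{align*}
P_{scad}(t;\lambda,\gamma)&=\int_0^{|t|}\min\{\lambda,(\gamma\lambda-x)_+/(\gamma-1)\}\,dx, &&\gamma>2,\\
P_{mcp}(t;\lambda,\gamma)&=\int_0^{|t|}(\lambda-x/\gamma)_+\,dx, &&\gamma>1 .
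\end{align*}

Shi, Huang, Jiao and Yang \cite{shi} apply the semi-smooth Newton (SSN) method \cite{qisun} to the KKT equations of \eqref{obj}. Their main result \cite[Theorem 3]{shi} is local superlinear convergence, in a neighborhood of unspecified size. In practice they start at zero, decrease $\lambda$ by a factor $\rho\approx0.9$, and take as little as one step per value. The local theorem does not cover this procedure, and they leave globalization and error bounds along the path as open problems.

Two lines of work give global results for iterations of this kind. The first concerns active set methods with continuation, for the $\ell_1$ penalty \cite{fjl,snap}, for the $\ell_0$ penalty \cite{jjl} and, closest to our setting, for a family that includes SCAD and MCP \cite{updas}. These analyses keep every active set inside $\cA$. They need a mutual coherence of order $1/s$ or a restricted isometry constant of order $s^{-1/2}$. They also address the recovery of a strong signal, and not the solution of the KKT equations at a given $\lambda$. For the latter task, \cite{snap} proves one-step convergence for the LASSO, within a radius that depends on the data and can be arbitrarily small.

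The second line concerns piecewise linear systems with one kink per coordinate. There SSN converges linearly from any point under a norm condition on the whole matrix \cite{barrios}, and it can cycle even for positive definite matrices \cite{armijo}. The corresponding condition on $X^TX$ cannot hold when $p>n$.

We make three contributions, all for the unmodified iteration of \cite{shi}. First, we prove global convergence under a restricted isometry bound that does not depend on $s$, and we show that the KKT point is reached exactly after $O(s)$ steps (Theorem \ref{thm:main}). The count is uniform in the data and includes degenerate problems. With Gaussian noise it drops to a logarithm (Theorem \ref{thm:random}). Second, we bound the statistical error of every iterate on the path, and show that one step per level recovers the oracle estimator (Theorem \ref{thm:path}). Third, we prove that the order $s$ and the isometry thresholds are best possible, for both penalties and every $\gamma$ (Theorem \ref{thm:sharp}).

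Section \ref{sec:alg} recalls the algorithm and states the basic estimates. Section \ref{sec:conv} contains the convergence results, Section \ref{sec:ex} the matching examples, and Section \ref{sec:con} some open questions. Proofs are in the Appendix.

\section{Semi-smooth Newton algorithm and basic estimates}\label{sec:alg}

\subsection{Notations and Background on Thresholding}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\beta\|_0$ for the number of nonzero entries of $\beta$. Put $G=X^TX$, $E=I-G$ and $\tilde y=X^Ty$. The restricted isometry constant of order $j$ is $\delta_j=\max_{|S|\le j}\|E_{SS}\|$.

The thresholding function $T_\lambda(t)=\arg\min_z\{\frac12(z-t)^2+P(z;\lambda,\gamma)\}$ is odd, continuous and piecewise affine \cite{breheny}. It equals $0$ on $[-\lambda,\lambda]$ and $t$ for $|t|\ge\gamma\lambda$. For the remaining positive $t$,
\begin{align*}
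\text{MCP:}\quad&T_\lambda(t)=L(t-\lambda)\ \text{ on }(\lambda,\gamma\lambda), &&L=\frac{\gamma}{\gamma-1},\\
\text{SCAD:}\quad&T_\lambda(t)=t-\lambda\ \text{ on }(\lambda,2\lambda),\quad
T_\lambda(t)=Lt-(2L-1)\lambda\ \text{ on }[2\lambda,\gamma\lambda), &&L=\frac{\gamma-1}{\gamma-2}.
\end{align*}
These intervals and their reflections divide $\mathbb R$ into at most seven \emph{pieces}, separated by at most six \emph{kinks}. Let $D(t)\in\{0,1,L\}$ be the slope on the piece containing $t$, and let
\[
\ell_t(v)=T_\lambda(t)+D(t)(v-t)
\]
be the affine function of that piece. The secant slope $\bar D(t,v)$ of $T_\lambda$ lies in $[0,L]$; we set $\bar D(t,t)=D(t)$. We have
\begin{equation}\label{secant}
T_\lambda(v)-\ell_t(v)=\{\bar D(t,v)-D(t)\}(v-t),\qquad |T_\lambda(t)-t|\le\lambda .
\end{equation}

\subsection{Optimality Conditions and the Newton Step}

A vector $\beta$ is a KKT point at level $\lambda$ if $\beta=T_\lambda(\beta+d)$ componentwise, where $d=\tilde y-G\beta$. Let $u^k=\beta^k+d^k$. One step of Algorithm 2 (MCP) or Algorithm 3 (SCAD) of \cite{shi} solves the linearized equations
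\begin{equation}\label{step}
u^{k+1}=\tilde y+E\beta^{k+1},\qquad \beta_i^{k+1}=\ell_{u_i^k}(u_i^{k+1}),\quad i=1,\dots,p .
\end{equation}
We denote by $\lambda_{k+1}$ the level used in this step. Several steps at one grid point correspond to repeated values in the sequence $(\lambda_k)$. A finite run is extended by repeating its last level.

The vector $\beta^{k+1}$ vanishes outside the active set $A_k=\{i:|u_i^k|>\lambda_{k+1}\}$. On $A_k$ it solves a linear system with matrix $I-\operatorname{diag}(D(u_i^k))E_{A_kA_k}$. So the step is well defined when $L\delta_{|A_k|}<1$, and it depends on $u^k$ only through the pieces that contain its entries.

For $\rho\in(0,1]$ define $\delta_*(\rho)$ by
\begin{equation}\label{threshold}
\frac1{\delta_*(\rho)}=
\begin{cases}
L+L/\rho,&\text{MCP},\\
\max\{1+1/\rho,\ L+(L-\frac12)/\rho\},&\text{SCAD}.
\end{cases}
\end{equation}
This function is continuous and increasing, and $\delta_*(1)$ is the threshold given in the abstract. For the values $\gamma=2.7$ (MCP) and $\gamma=3.7$ (SCAD) used in \cite{shi}, $\delta_*(1)$ is about $0.315$ and $0.374$, and $\delta_*(0.9)$ is about $0.298$ and $0.357$.

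\subsection{Estimates for One Newton Step}

Fix $0<\delta<\delta_*(1)$ and put
\[
\omega=1/\delta,\qquad \omega_0=1/\delta_*(1),\qquad a=\omega-L,\qquad \Pi(e,b)=\omega e^2-b^2/\omega .
\]
For both penalties, $\omega>2$ and $a>\max\{\frac34,L-\frac12\}$. The first lemma reduces the analysis to scalar inequalities.

\begin{lemma}\label{lem:supply}
If $\supp(b)\subseteq S$, $\delta_{|S|}\le\delta$ and $e=Eb$, then $\sum_{i\in S}\Pi(e_i,b_i)\le0$. Moreover, for real $e,r,b$ and $0\le h<\omega$,
\begin{gather}
\Pi(e,he+r)+\frac{r^2}{\omega-h}=(\omega-h)e^2+\frac{h(\omega-h)}{\omega}\Big(e-\frac r{\omega-h}\Big)^2,\label{identity}\\
|b|\le h|e|+|r|\quad\Longrightarrow\quad(\omega-h)e^2\le\Pi(e,b)+\frac{r^2}{\omega-h}.\label{basic}
\end{gather}
\end{lemma}
\begin{proof}
The first claim restates $\|e_S\|\le\delta\|b\|$. Expanding both sides gives \eqref{identity}, and applying it to $|e|$ and $|r|$ gives \eqref{basic}.
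\end{proof}

Next we construct a weighted KKT residual that decreases at every step. At level $\lambda$, let
\[
\phi(t,R)=\frac{R^2}{\omega-D(t)}+\lambda^2\chi(t,R).
\]
For MCP, $\chi=0$. For SCAD, $\chi(t,R)=1$ if $D(t)=L$ and $R\sign(t)<-\lambda$, and $\chi(t,R)=0$ otherwise. This extra term lets us reach the exact threshold for every $\gamma$. In both cases,
\begin{equation}\label{phiR}
\delta R^2\le\phi(t,R)\le3R^2 .
\end{equation}

\begin{lemma}\label{lem:diss}
For all real $t,v,R$, with $x=v-t$ and $R^+=T_\lambda(v)-\ell_t(v)$,
\[
\phi(v,R^+)+(\omega-\omega_0)x^2\le\phi(t,R)+\Pi\big(x,D(t)x+R\big).
\]
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The last lemma will turn a linear rate into a finite bound.

\begin{lemma}\label{lem:sums}
Let $z_1,\dots,z_J$ be positive subset sums of $N$ given nonnegative numbers, with $z_{j+1}\le z_j/2$ for all $j<J$. Then $J\le N$.
\end{lemma}
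\begin{proof}
Order the numbers as $w_1\ge\dots\ge w_N$, and put $\Sigma_l=\sum_{i\ge l}w_i$ and $\Sigma_{N+1}=0$. A subset sum $z\in(\Sigma_{l+1},\Sigma_l]$ uses some $w_i$ with $i\le l$, so $2z>w_l+\Sigma_{l+1}=\Sigma_l$. Hence each of these $N$ intervals contains at most one $z_j$.
\end{proof}

\section{Global convergence, complexity analysis and solution path}\label{sec:conv}

\subsection{Convergence Analysis}

Fix $\rho\in(0,1]$ and $0<\delta<\delta_*(\rho)$. Choose $\eta\in(0,1)$ so that $q<\rho$, where
\[
q=\frac La\quad\text{(MCP)},\qquad q=\max\Big\{\frac1{\omega-1},\frac{L-\frac12+\eta}{a}\Big\}\quad\text{(SCAD)}.
\]
By \eqref{threshold}, every $\eta$ is allowed for MCP, and every sufficiently small $\eta$ for SCAD. Put
\[
\tau=\frac{\rho-q}{2\rho},\qquad K=\frac3{(\rho-q)a},\qquad m=s+\Big\lceil\frac{2K^2s}{(1-\eta)^2}\Big\rceil .
\]
The symbols $C$ and $\kappa$ denote positive constants that depend only on $\gamma,\delta,\rho,\eta$, and $C$ may change from line to line. In particular $m\le Cs$. We use three conditions.
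\begin{itemize}
\item[(C1)] $\delta_{3m}\le\delta$.
\item[(C2)] $0<\rho\lambda_k\le\lambda_{k+1}\le\lambda_k$ and $\|X^T\varepsilon\|_\infty\le\eta\lambda_k$ for all $k\ge0$.
\item[(C3)] $d^0=\tilde y-G\beta^0$, $\|\beta^0\|_0\le m$ and $\|\beta^0-\beta^\dag\|\le2\lambda_0\sqrt s/(1-\delta)$.
\end{itemize}

\begin{remark}\label{rem:start}
Condition (C3) holds automatically for the \emph{standard start} $\beta^0=0$, $d^0=\tilde y$, $\lambda_0\ge\|\tilde y\|_\infty$. Indeed, (C1) and (C2) give $(1-\delta)\|\beta^\dag\|\le\|(\tilde y-X^T\varepsilon)_{\cA}\|\le2\lambda_0\sqrt s$. Every $\delta<\delta_*(1)$ is admissible for some $\rho<1$ that does not depend on $n$, $p$ or $s$. The ratio $m/s$ grows as $\delta$ approaches the threshold. As an example, for the values of $\gamma$ above, $\rho=0.9$ and $\eta=1/2$, the bound $\delta_{12s}\le0.1$ implies (C1) for both penalties.
\end{remark}

Although SSN places no cap on the active set, its iterates stay sparse. Let $u^\dag=\beta^\dag+X^T\varepsilon$.

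\begin{lemma}\label{lem:inv}
Under (C1)--(C3) every step is well defined. For every $k\ge0$, the set
\[
U_k=\cA\cup\{i:|u_i^k-u_i^\dag|\ge\tfrac34(1-\eta)\lambda_{k+1}\}
\]
contains $A_k$ and has fewer than $m$ elements, and
\begin{equation}\label{error}
\|\beta^k\|_0\le m,\qquad\|\beta^k-\beta^\dag\|\le\frac{LK+2}{1-L\delta}\,\lambda_k\sqrt s .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

The following is our main result.

\begin{theorem}\label{thm:main}
(a) Assume (C1)--(C3), and let $\lambda_k=\lambda$ for all $k>k_0$, where $k_0\ge0$. Then there is exactly one KKT point $\hat\beta$ at level $\lambda$ with $\|\hat\beta\|_0\le m$. It is the unique minimizer of $Q_\lambda$ over $\{\beta:\|\beta\|_0\le2m\}$. For some $\kappa<1$,
\begin{equation}\label{rate}
\|\beta^{k+j}-\hat\beta\|\le C\kappa^j\|\beta^k-\hat\beta\|\qquad(k\ge k_0,\ j\ge0),
\end{equation}
and
\[
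\beta^k=\hat\beta\qquad\text{for all }k\ge k_0+Cs .
\]
(b) Assume only that $\|I-G\|\le\delta<\delta_*(1)$. Then for every $y$, every fixed $\lambda>0$ and every starting point, SSN reaches the global minimizer of \eqref{obj} in at most $Cp$ steps, where $C$ depends only on $\gamma$ and $\delta$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

With $\rho=1$ and $k_0=0$, part (a) replaces the unspecified neighborhood in \cite[Theorem 3]{shi} by the $m$-sparse vectors within distance $2\lambda\sqrt s$ of $\beta^\dag$. With $\rho<1$ and the standard start, no initial estimate is needed. The nonzero coefficients may be arbitrarily small, and the solution may lie on the kinks of $T_\lambda$ or arbitrarily near them.

\subsection{Computational Complexity}

Since $|A_k|\le\min\{m,n\}$, one step costs $O(np+ns^2)$ arithmetic operations. By Theorem \ref{thm:main}, the exact solution at one level therefore costs $O(nps+ns^3)$ operations, with no dependence on a tolerance or on the size of the data. Section \ref{sec:ex} shows that $s$ steps can be necessary. For a fixed design, however, random noise makes such long runs unlikely.

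\begin{theorem}\label{thm:random}
Let $X$, $\beta^\dag$ and $\lambda$ be nonrandom, let (C1) hold, and let $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$. Suppose that $\eta\lambda\ge\sigma\sqrt{2\log(2p/\alpha)}$, where $\alpha\in(0,1)$. With probability at least $1-2\alpha$, we have $\|X^T\varepsilon\|_\infty\le\eta\lambda$, and every run as in Theorem \ref{thm:main}(a) satisfies
\[
\beta^k=\hat\beta\qquad\text{for all }k\ge k_0+C\log\frac{2p\lambda}{\alpha\sigma}.
\]
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\subsection{Solution Path}

For statistical purposes the intermediate levels need not be solved. Let $\beta^o$ be the oracle estimator, that is, the least squares estimator supported on $\cA$. The next result allows any positive number of steps per grid point, including the single step suggested in \cite{shi}.

\begin{theorem}\label{thm:path}
Assume (C1) and use the standard start.

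(a) Under (C2), every iterate satisfies \eqref{error}.

(b) Suppose that (C2) holds with $y-X\beta^o$ in place of $\varepsilon$, and that $\min_{i\in\cA}|\beta_i^o|\ge(\gamma+K)\lambda_{k_0}$ for some $k_0$. Then $\beta^k=\beta^o$ for all $k>k_0+\lceil\tau^{-1}\log m\rceil$.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{remark}
Let $\varepsilon\sim N(0,\sigma^2I_n)$, $\rho<1$ and $\eta\lambda=\sigma\sqrt{2\log(2p/\alpha)}$. Take $\lambda_k=\max\{\rho^k\|\tilde y\|_\infty,\lambda\}$ and $k_0=\lceil\log(\lambda_0/\lambda)/\log(1/\rho)\rceil$. With probability at least $1-\alpha$, the error after $k_0$ Newton steps in total is at most $C\sigma\sqrt{s\log(2p/\alpha)}$. The entries of $X^T(y-X\beta^o)$ and of $\beta^o-\beta^\dag$ are centered Gaussian, with variances at most $\sigma^2$ and $2\sigma^2$, respectively. So if $\min_{i\in\cA}|\beta^\dag_i|\ge(\gamma+K+2)\lambda$, then with probability at least $1-2\alpha$ the algorithm returns exactly $\beta^o$ after $k_0+O(\log(2s))$ steps.
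\end{remark}

\subsection{Discussion of Related Algorithms}

If the entries of $X$ are independent random signs divided by $\sqrt n$, then (C1) holds with high probability for $n\ge Cs\log(ep/s)$ \cite[Chapter 9]{fr}. In contrast, an isometry constant $\delta_{s+1}=O(s^{-1/2})$, as required in \cite{updas}, forces $n$ to be at least of order $\min\{s^2,p\}$ for every design \cite[Chapter 6]{fr}.

Proximal gradient path following \cite{wlz}, pathwise coordinate optimization \cite{zlz} and the DC proximal Newton method \cite{dcn} have guarantees under sparse eigenvalue conditions, which allow more correlation than (C1). Their iteration bounds are for a prescribed tolerance, while ours are for the exact solution. Theorem \ref{thm:sharp} shows that sparse eigenvalue conditions with an unrestricted condition number are not sufficient for SSN. Hard thresholding pursuit recovers a sparse vector in $O(s)$ iterations \cite{bfh}, but it takes $s$ as an input and does not solve \eqref{obj}.

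Three ideas in our proofs come from elsewhere. Bounding the number of false positives through the largest entries of an error vector is familiar from first-order thresholding methods \cite{brr,ndaoud}. Lemma \ref{lem:diss} is a dissipation inequality in the sense of \cite{willems}. Counting geometrically decreasing subset sums, as in Lemma \ref{lem:sums}, is a device from the analysis of Newton's method in fractional combinatorial optimization \cite{radzik}.

\section{Examples showing sharpness}\label{sec:ex}

The examples are noiseless, have a strongly convex objective, and satisfy $\|I-G\|\le\delta$. Thus $\delta_j\le\delta$ for every order $j$. Both use the standard start with $\lambda_0=\|\tilde y\|_\infty$.

\begin{theorem}\label{thm:sharp}
Consider either penalty, any admissible $\gamma$, and any $\rho\in(0,1)$.

(a) For every $0<\delta<\delta_*(\rho)$ and $s\ge1$, there is such an example with $p=s$ in which SSN needs at least $s$ steps to reach the KKT point at level $\rho\lambda_0$.

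(b) Let $\varrho\in\{\rho,1\}$ and $\delta>\delta_*(\varrho)$. There are such an example and an integer $t$ with the following property. Let $\lambda_{k+1}=\rho\lambda_k$ for $k\le t$ and $\lambda_{k+1}=\varrho\lambda_k$ for $k>t$. Then for every $k>t$, the only KKT point at level $\lambda_k$ is $\beta^\dag=\beta^o$, but $\beta^k$ has two nonzero entries outside $\cA$.
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

By part (a), the orders $s$ and $p$ in Theorem \ref{thm:main} are optimal, however small $\delta$ is. In part (b) with $\varrho=1$, SSN enters a cycle of length two, so Theorem \ref{thm:main} fails above $\delta_*(1)$ for every grid ratio. With $\varrho=\rho$, the one-step path never settles on the true support, so Theorem \ref{thm:path}(b) fails above $\delta_*(\rho)$.

\begin{remark}
In the cycle the active set is constant and only two signs alternate. The stopping rule $A_k=A_{k+1}$ of \cite{shi} can therefore accept a point that is not a KKT point. A valid rule is to stop when every entry of $u^{k+1}$ lies in the same piece as the corresponding entry of $u^k$.
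\end{remark}

\section{Conclusion}\label{sec:con}

Below an explicit isometry threshold, the warm-started SSN algorithm for SCAD and MCP converges globally, and its worst-case number of steps per level is of exact order $s$. Above the threshold it can cycle. We have not settled the boundary case $\delta=\delta_*(\rho)$, nor optimized the ratio $m/s$. It also remains open whether a damped version keeps the $O(s)$ bound throughout the range $\delta<1/L$, where the objective is still strongly convex on sparse supports.

\appendix

\subsection{Proof of Lemma \ref{lem:diss}}

By homogeneity take $\lambda=1$. Write $\bar D=\bar D(t,v)$, $\phi^+=\phi(v,R^+)$ and $a_0=\omega_0-L$. By \eqref{identity} it suffices to prove
\begin{equation}\label{goal}
\phi^+\le(\omega_0-D(t))x^2+Z,\qquad
Z=\chi(t,R)+\frac{D(t)(\omega-D(t))}{\omega}\Big(x-\frac{R}{\omega-D(t)}\Big)^2\ge0 .
\end{equation}
By \eqref{secant},
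\[
\phi^+\le\frac{(\bar D-D(t))^2x^2}{\omega_0-D(v)}+\chi(v,R^+).
\]
For MCP we have $\omega_0=2L$, so $\phi^+\le Lx^2\le(\omega_0-D(t))x^2$, as required.

For SCAD we have $\omega_0=\max\{2,2L-\frac12\}$ and $a_0\ge\max\{\frac34,L-\frac12\}$. We use two facts.
\begin{itemize}
\item The slope of $T_1$ is at least one outside $[-1,1]$. Hence $\bar D\ge\frac13$ if $\max\{|t|,|v|\}\ge2$.
\item If $\chi(v,R^+)=1$, then $|t|>1$ and $tv<0$, so $|x|\ge3$. To see this, suppose by symmetry that $2\le v<\gamma$. Then $T_1(v)\ge v-1$, and $\ell_t(v)\le v$ for every $t\ge-1$. For such $t$ we get $R^+\ge-1$.
\end{itemize}
We may assume $t\ge0$.

\emph{Case 1: $D(t)=0$.} Here $\chi(v,R^+)=0$. Since $|T_1(v)|\le\frac{\gamma}{\gamma-1}(|v|-1)_+$, we have $\bar D\le\frac\gamma{\gamma-1}=2-1/L$. It is enough to show that $(2-1/L)^2\le\omega_0a_0$. If $L\le\frac54$, the left side is at most $\frac{36}{25}$ and the right side is at least $\frac32$. If $L\ge\frac54$, then $2-1/L=L\{1-(1-1/L)^2\}\le\frac{24}{25}L$, while $\omega_0a_0\ge\frac85L\cdot\frac35L=\frac{24}{25}L^2$.

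\emph{Case 2: $D(t)=1$.} If $D(v)\le1$, then $\chi(v,R^+)=0$ and $|\bar D-1|\le\max\{1,L-1\}\le\omega_0-1$, which gives \eqref{goal}. If $D(v)=L$, then $|\bar D-1|\le\max\{\frac23,L-1\}\le a_0$ and $\chi(v,R^+)\le x^2/9$. Therefore
\[
\phi^+\le\big(\max\{\tfrac23,L-1\}+\tfrac19\big)x^2\le(\omega_0-1)x^2 .
\]

\emph{Case 3: $D(t)=L$ and $v\ge-1$.} Again $\chi(v,R^+)=0$. If $v>1$, then $0\le L-\bar D\le L-1\le a_0$. If $|v|\le1$, then $D(v)=0$ and
\[
(L-\bar D)^2\le(L-\tfrac13)^2\le(2L-\tfrac12)(L-\tfrac12)\le\omega_0a_0 .
\]
In both situations $\phi^+\le a_0x^2$.

\emph{Case 4: $D(t)=L$ and $v<-1$.} Now $x<-3$. We claim that $Z\ge1$. This is clear if $\chi(t,R)=1$. Otherwise $R\ge-1$, and $a\ge\frac34$ gives
\[
Z\ge\frac{La}{L+a}\Big(3-\frac1a\Big)^2\ge\frac37\cdot\frac{25}9>1 .
\]
It remains to show that $\phi^+\le a_0x^2+1$. Since $|x|-2\le T_1(t)-T_1(v)\le L|x|$, we have $|R^+|\le(L-1)|x|+2$.

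If $D(v)=L$, then $|x|\ge4$. Hence $|R^+|\le(L-\frac12)|x|\le a_0|x|$, and the bound follows.

If $D(v)=1$, then $\chi(v,R^+)=0$. Put $z=(L-\frac54)_+$, so that $L-1\le\frac14+z$, $\omega_0-1=1+2z$ and $a_0\ge\frac34+z$. Expanding gives
\[
(\omega_0-1)(a_0x^2+1)-(R^+)^2\ge\big(\tfrac{11}{16}x^2-|x|-3\big)+2z(|x|-1)^2+z^2x^2 .
\]
The right side is positive for $|x|\ge3$. \qed

\subsection{Proof of Lemma \ref{lem:inv}}

\emph{The potential.} Let $h(x)=1$ if the penalty is SCAD and $x<2-\eta$, and let $h(x)=L$ otherwise. For $x\ge0$ define
\[
W_i(x)=ax^2\quad(i\in\cA),\qquad W_i(x)=\int_0^x2z\{\omega-h(z)\}\,dz\quad(i\notin\cA).
\]
Since $\omega-1\le2a$, we have $ax^2\le W_i(x)\le2ax^2$. Since $h$ is nondecreasing,
\begin{equation}\label{concave}
W_i(x')\le W_i(x)+\{\omega-h(x)\}(x'^2-x^2)\qquad(i\notin\cA).
\end{equation}
Call $S$ admissible if $\cA\subseteq S$ and $|S|\le m$. Put
\[
x_i^k=\frac{|u_i^k-u_i^\dag|}{\lambda_{k+1}},\qquad V_k=\max_{S\text{ admissible}}\sum_{i\in S}W_i(x_i^k).
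\]
We show by induction that $V_k\le aK^2s$. Note that $u^k-u^\dag=E(\beta^k-\beta^\dag)$. So (C1)--(C3) give
\[
V_0\le\frac{2a\cdot4s}{\rho^2(\omega-1)^2}\le aK^2s .
\]

Suppose that $V_k\le aK^2s$. If $U_k\setminus\cA$ had $m-s$ or more elements, we would get $V_k\ge\frac9{16}a(m-s)(1-\eta)^2\ge\frac98aK^2s$. Hence $|U_k|<m$. Every $i\in A_k\setminus\cA$ has $x_i^k>1-\eta$, so $A_k\subseteq U_k$. In particular, the next step is well defined.

Abbreviate $\lambda=\lambda_{k+1}$, $\lambda'=\lambda_{k+2}\ge\rho\lambda$, $u=u^k$, $D_i=D(u_i)$, $x_i=x_i^k$, $x_i'=x_i^{k+1}$ and $\vartheta=q/\rho=1-2\tau$. Let $U=\cA\cup A_k$, $b=\beta^{k+1}-\beta^\dag$, $e=Eb$ and $\Pi_i=\Pi(e_i,b_i)/\lambda'^2$. Then $|e_i|=\lambda'x_i'$, and \eqref{step} gives
\begin{equation}\label{br}
b_i=D_ie_i+r_i,\qquad r_i=\ell_{u_i}(u_i^\dag)-\beta_i^\dag .
\end{equation}
We treat three kinds of coordinates.

\emph{Coordinates $i\notin U$.} Here $b_i=0$, so
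\begin{equation}\label{type1}
W_i(x_i')\le\omega x_i'^2=\Pi_i .
\end{equation}

\emph{Coordinates $i\in A_k\setminus\cA$.} Let $h_i=h(x_i)$. Since $|u_i^\dag|\le\eta\lambda$, we have $D_i\le h_i$ and $T_\lambda(u_i^\dag)=0$. By \eqref{secant}, $|r_i|=|D_i-\bar D|\lambda x_i$, where $\bar D=\bar D(u_i,u_i^\dag)$. We claim that
\begin{equation}\label{rnull}
|r_i|\le q(\omega-h_i)\lambda x_i .
\end{equation}
For MCP this follows from $|D_i-\bar D|\le L=qa$. For SCAD with $x_i<2-\eta$, we have $|u_i|<2\lambda$, so $|D_i-\bar D|\le1\le q(\omega-1)$.

For SCAD with $x_i\ge2-\eta$, it suffices to show that $|r_i|\le(L-\frac12+\eta)\lambda x_i$. This is immediate if $\eta\ge\frac12$, so let $\eta<\frac12$. If $D_i=1$, then $|r_i|=|\ell_{u_i}(u_i^\dag)|\le(1+\eta)\lambda\le(\frac12+\eta)(2-\eta)\lambda$, which is enough. If $D_i=L$, then
\[
\bar D\ge\frac{|u_i|-\lambda}{|u_i|+\eta\lambda}\ge\frac1{2+\eta}\ge\frac12-\eta .
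\]
This proves \eqref{rnull}.

By \eqref{basic}, $(\omega-h_i)x_i'^2\le\Pi_i+\vartheta^2(\omega-h_i)x_i^2$. Combining this with \eqref{concave} and $(\omega-h_i)x_i^2\ge W_i(x_i)/2$ yields
\begin{equation}\label{type2}
W_i(x_i')\le\Pi_i+(1-\tau)W_i(x_i).
\end{equation}

\emph{Coordinates $i\in\cA$.} Here
\[
r_i=(1-D_i)(u_i-u_i^\dag)+\zeta_i,\qquad\zeta_i=T_\lambda(u_i)-u_i+X_i^T\varepsilon,\qquad|\zeta_i|\le2\lambda .
\]
We claim that $(1-D_i)^2\le q^2a(\omega-D_i)$. For $D_i=1$ this is trivial, and for $D_i=L$ it follows from $L-1\le qa$. For $D_i=0$ we need $q^2a\omega\ge1$. If the penalty is MCP or $L\ge\frac32$, this follows from $qa\ge1$. Otherwise $q\ge1/(\omega-1)$ and $a\omega-(\omega-1)^2=(2-L)\omega-1>0$, which again suffices.

Let $I_i$ be the indicator of $\zeta_i\ne0$. Using $2/(\rho a)=\frac23(1-\vartheta)K$ and the convexity of the square, we get
\[
\frac{r_i^2}{(\omega-D_i)\lambda'^2}\le a\big\{\vartheta x_i+(1-\vartheta)\tfrac23KI_i\big\}^2\le\vartheta ax_i^2+\tau aK^2I_i .
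\]
So \eqref{basic} with $h=D_i$ gives
\begin{equation}\label{type3}
W_i(x_i')\le\Pi_i+(1-2\tau)W_i(x_i)+\tau aK^2I_i .
\end{equation}

\emph{Summation.} Let $S$ be admissible, and sum \eqref{type1}, \eqref{type2} and \eqref{type3} over $S\cup U$. The sum of the $\Pi_i$ is nonpositive by Lemma \ref{lem:supply}. Since $U$ is admissible, we obtain
\[
V_{k+1}\le(1-\tau)V_k+\tau aK^2s\le aK^2s ,
\]
which completes the induction.

Finally, the formulas above give $|r_i|\le L\lambda x_i+2\lambda1_{\{i\in\cA\}}$ on $U$, and $\sum_{i\in U}x_i^2\le K^2s$. Hence \eqref{br} implies $\|b\|\le L\delta\|b\|+(LK+2)\lambda\sqrt s$. This proves \eqref{error} for $k\ge1$. For $k=0$ it follows from (C3). \qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: the residual contracts.} For $k\ge k_0$ put
\[
R^k=T_\lambda(u^k)-\beta^k,\qquad\Phi_k=\sum_{i=1}^p\phi(u_i^k,R_i^k).
\]
Let $b=\beta^{k+1}-\beta^k$ and $x=u^{k+1}-u^k=Eb$. By \eqref{step},
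\[
b_i=D(u_i^k)x_i+R_i^k,\qquad R_i^{k+1}=T_\lambda(u_i^{k+1})-\ell_{u_i^k}(u_i^{k+1}).
\]
The vectors $b$, $R^k$ and $R^{k+1}$ are supported in $S=\supp(\beta^k)\cup A_k\cup A_{k+1}$, and $|S|\le3m$ by Lemma \ref{lem:inv}. Summing Lemma \ref{lem:diss} over $S$ and using Lemma \ref{lem:supply} gives
\[
\Phi_{k+1}+(\omega-\omega_0)\|x_S\|^2\le\Phi_k .
\]
Also $\Phi_{k+1}\le3L^2\|x_S\|^2$ by \eqref{secant} and \eqref{phiR}. Thus
\begin{equation}\label{contract}
\Phi_{k+1}\le\kappa^2\Phi_k,\qquad\kappa^{-2}=1+\frac{\omega-\omega_0}{3L^2}.
\end{equation}
There are only finitely many choices of pieces, so the iterates take finitely many values. Hence $\Phi_k=0$ for all large $k$. Some iterate with index above $k_0$ is therefore a KKT point $\hat\beta$, and $\|\hat\beta\|_0\le m$. Put $\hat u=\tilde y+E\hat\beta$.

\emph{Step 2: uniqueness and rate.} The function $H(t)=t^2/2+P(t;\lambda,\gamma)$ is strongly convex with modulus $1/L$, and $\hat\beta_i$ minimizes $H(t)-\hat u_it$. For $\|b\|_0\le3m$ it follows that
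\begin{equation}\label{growth}
Q_\lambda(\hat\beta+b)-Q_\lambda(\hat\beta)=\sum_i\{H(\hat\beta_i+b_i)-H(\hat\beta_i)-\hat u_ib_i\}-\tfrac12b^TEb\ge\tfrac12(1/L-\delta)\|b\|^2 .
\end{equation}
This applies to every KKT point with at most $m$ nonzero entries, and so proves both minimality and uniqueness.

Next, $R^k=T_\lambda(u^k)-T_\lambda(\hat u)-(\beta^k-\hat\beta)$. Applying (C1) on $A_k\cup\supp(\beta^k)\cup\supp(\hat\beta)$ gives $\|T_\lambda(u^k)-T_\lambda(\hat u)\|\le L\delta\|\beta^k-\hat\beta\|$. Hence
\[
(1-L\delta)\|\beta^k-\hat\beta\|\le\|R^k\|\le2\|\beta^k-\hat\beta\| .
\]
Together with \eqref{phiR} and \eqref{contract}, this proves \eqref{rate}.

\emph{Step 3: confinement to a fixed set.} By \eqref{error} and $\lambda_{k_0}\le\lambda/\rho$, we have $\|\beta^{k_0}-\hat\beta\|\le C\lambda\sqrt s$. So (C1) and \eqref{rate} give
\begin{equation}\label{sup}
\|u^k-\hat u\|_\infty\le\delta\|\beta^k-\hat\beta\|\le C\kappa^{k-k_0}\lambda\sqrt s .
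\end{equation}
There is thus a $k_1$ with $k_0\le k_1\le k_0+C\log(2s)$ such that the left side is at most $\frac14(1-\eta)\lambda$ for $k\ge k_1$. Since $\hat\beta$ is an iterate, Lemma \ref{lem:inv} shows that
\[
\hat U=\cA\cup\{i:|\hat u_i-u_i^\dag|\ge\tfrac34(1-\eta)\lambda\}
\]
has fewer than $m$ elements. For $i\notin\hat U$ and $k\ge k_1$, both $|\hat u_i|$ and $|u_i^k|$ are at most $\lambda$.

\emph{Step 4: counting.} Put $r_i^k=\ell_{u_i^k}(\hat u_i)-\hat\beta_i$. By \eqref{step}, the error $b=\beta^{k+1}-\hat\beta$ satisfies $b_i=D(u_i^k)(Eb)_i+r_i^k$. Applying (C1) on $A_k\cup\supp(\hat\beta)$ gives
\begin{equation}\label{requiv}
(1-L\delta)\|\beta^{k+1}-\hat\beta\|\le\|r^k\|\le2\|\beta^{k+1}-\hat\beta\| .
\end{equation}
By \eqref{rate}, there is an integer $j_0\le C$ such that $\|r^{k+j_0}\|^2\le\frac12\|r^k\|^2$ for all $k\ge k_0$.

The number $r_i^k$ depends only on $i$ and on the piece containing $u_i^k$. It vanishes if $i\notin\hat U$ and $k\ge k_1$. So for $k\ge k_1$, $\|r^k\|^2$ is a subset sum of one fixed list of at most $7m$ nonnegative numbers. Lemma \ref{lem:sums}, applied along $k=k_1,k_1+j_0,k_1+2j_0,\dots$, shows that $r^k=0$ for some $k\le k_1+7mj_0$. By \eqref{requiv} and \eqref{rate}, all later iterates equal $\hat\beta$. This proves (a).

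For (b), every step is well defined because $L\delta<1$, and $u^k=\tilde y+E\beta^k$ for $k\ge1$. The isometry bound now holds on every index set. Steps 1, 2 and 4 therefore apply with $k_0=k_1=1$, $m=p$ and $\hat U=\{1,\dots,p\}$, and neither Lemma \ref{lem:inv} nor Step 3 is needed. \qed

\subsection{Proof of Theorem \ref{thm:random}}

The set $\mathcal E=\{\varepsilon:\|X^T\varepsilon\|_\infty\le\eta\lambda\}$ has probability at least $1-\alpha$, by the Gaussian tail bound. For $\varepsilon\in\mathcal E$, apply Theorem \ref{thm:main}(a) to the run from $\beta^0=\beta^\dag$ at the constant level $\lambda$. This shows that $\hat\beta$ and $\hat u$ are well-defined functions on $\mathcal E$. They are measurable because their graphs are semialgebraic. We show that $\hat u$ is unlikely to have an entry near a kink.

Fix $i$, and let $\iota$ be the $i$th coordinate vector. Suppose that $\varepsilon$ and $\varepsilon+tX_i$ both lie in $\mathcal E$, and let $\Delta\beta$ and $\Delta u$ be the resulting changes in $\hat\beta$ and $\hat u$. Then $\Delta u=tG\iota+E\Delta\beta$, and $\Delta\beta_j=h_j\Delta u_j$ for secant slopes $h_j\in[0,L]$. The vectors $b=\Delta\beta-t\iota$ and $e=\Delta u-t\iota$ satisfy
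\[
e=Eb,\qquad b_j=h_je_j\ \ (j\ne i),\qquad b_i=h_ie_i+(h_i-1)t .
\]
Sum \eqref{basic} over $\supp(\Delta\beta)\cup\{i\}$, which has at most $3m$ elements. By Lemma \ref{lem:supply},
\[
|e_i|\le\frac{|h_i-1|}{\omega-h_i}|t|\le\max\Big\{\frac1\omega,\frac{L-1}a\Big\}|t|\le q|t| .
\]
Hence $|\Delta u_i|\ge(1-q)|t|$.

On any line parallel to $X_i$, the points of $\mathcal E$ at which $\hat u_i$ is within $g$ of a given kink thus form a set of diameter at most $2g/(1-q)$. The variable $X_i^T\varepsilon$ is $N(0,\sigma^2)$ and is independent of the component of $\varepsilon$ orthogonal to $X_i$. So the set of all such points has probability at most $g/\{(1-q)\sigma\}$.

Take $g=(1-q)\sigma\alpha/(6p)$ and sum over coordinates and kinks. With probability at least $1-2\alpha$, we have $\varepsilon\in\mathcal E$ and every $\hat u_i$ is farther than $g$ from every kink. On this event, $\|u^k-\hat u\|_\infty\le g$ implies $r^k=0$, and so $\beta^{k+1}=\hat\beta$ by \eqref{requiv}. The claim follows from \eqref{sup}, since $s\le p$ and $\lambda\ge\sigma$. \qed

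\subsection{Proof of Theorem \ref{thm:path}}

Part (a) follows from Remark \ref{rem:start} and Lemma \ref{lem:inv}.

For (b), apply Remark \ref{rem:start} and Appendix B with $(\beta^o,y-X\beta^o)$ in place of $(\beta^\dag,\varepsilon)$. For $i\in\cA$ the normal equations give $u_i^\dag=\beta_i^o$ and $\zeta_i=T_\lambda(u_i)-u_i$. Let $k\ge k_0$. If $\zeta_i\ne0$, then $|u_i|<\gamma\lambda$, so $x_i>K$. The last term of \eqref{type3} is therefore at most $\tau W_i(x_i)$, and the summation gives $V_{k+1}\le(1-\tau)V_k$.

For $k\ge k_0+\lceil\tau^{-1}\log m\rceil$ we obtain
\[
V_k\le aK^2s/m\le a\min\{K^2,(1-\eta)^2\}.
\]
Every index belongs to an admissible set, because $m>s$. Thus $|u_i^k|\ge\gamma\lambda_{k+1}$ on $\cA$ and $|u_i^k|\le\lambda_{k+1}$ off $\cA$. By \eqref{step}, $\beta^{k+1}$ is supported in $\cA$ and $d_{\cA}^{k+1}=0$. This means that $\beta^{k+1}=\beta^o$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

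In each part we specify a symmetric matrix $E$ with zero diagonal, $\|E\|\le\delta$ and $L\|E\|<1$. We then take $X=(I-E)^{1/2}$, which has unit columns, and $y=X\beta^\dag$. All Newton steps are well defined and the objective is strongly convex. By \eqref{growth}, there is only one KKT point at each level.

\emph{Part (a).} Let $p=s$, let $E_{ij}=\delta/2$ if $|i-j|=1$, and let $E_{ij}=0$ otherwise. Put $\tilde y=(1/\rho,1,\dots,1)^T$ and $\beta^\dag=(I-E)^{-1}\tilde y$, which has $s$ positive entries. Then $\lambda_0=1/\rho$, and the level to be solved is $1$.

If $\supp(\beta^k)\subseteq\{1,\dots,k\}$, then $u_i^k=1$ for $i\ge k+2$, so $\supp(\beta^{k+1})\subseteq\{1,\dots,k+1\}$. Hence $\beta_s^k=0$ for $k<s$.

On the other hand, $\beta\mapsto T_1(\tilde y+E\beta)$ is a contraction that preserves the nonnegative orthant. Its fixed point $\hat\beta$ is therefore nonnegative. Then $\hat u_1>1$, so $\hat\beta_1>0$. Moreover, $\hat\beta_i>0$ implies $\hat u_{i+1}>1$ and so $\hat\beta_{i+1}>0$. Thus $\hat\beta_s>0$, and at least $s$ steps are needed.

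\emph{Part (b).} We build a pair of null coordinates that can oscillate, and let many weakly coupled signal coordinates set off the oscillation.

\emph{The critical piece.} We choose an open interval $\mathcal I$ on which $T_1(z)=Dz-c$. For MCP take $(\mathcal I,D,c)=((1,\gamma),L,L)$. For SCAD take $((1,2),1,1)$ or $((2,\gamma),L,2L-1)$, according to whether the first or the second term attains the maximum in \eqref{threshold} at $\varrho$. In all cases,
\[
\frac{\delta_*(\varrho)c}{1-\delta_*(\varrho)D}=\varrho\inf\mathcal I,\qquad L\delta_*(\varrho)<1 .
\]
We can therefore fix $\delta'<\min\{\delta,1/L\}$, slightly above $\delta_*(\varrho)$, such that
\[
\nu=\frac{\delta'c}{\varrho(1-\delta'D)}\in\mathcal I .
\]

\emph{The parameters.} For large $B$ put
\[
\theta=\gamma-\frac{(1-\delta')\rho\nu}{B(L-1)},\qquad f(\lambda)=B\{\theta-T_\lambda(\theta)\}.
\]
As $B\to\infty$, $\theta$ increases to $\gamma$. Eventually $\theta>\gamma\rho$ and $\theta-T_1(\theta)=(L-1)(\gamma-\theta)$. Also $f(1/\rho)\to\infty$, since $T_{1/\rho}(\gamma)<\gamma$. Fix $B$ so large that
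\begin{equation}\label{pulse}
\theta>\gamma\rho,\qquad f(1)=(1-\delta')\rho\nu,\qquad f(1/\rho)>\gamma+2L/\rho .
\end{equation}
Then fix an integer $t\ge2$ with $\rho^{-t}\ge\max\{\theta,B\theta\}$.

\emph{The problem.} Take $p=N+3$ coordinates: two null coordinates, labeled $1$ and $2$; $N$ signal coordinates with $\beta_j^\dag=\theta$; and one further coordinate with coefficient $\rho^{-t}$. Put $E_{12}=E_{21}=\delta'$, and $E_{ij}=E_{ji}=-B/N$ for null $i$ and signal $j$. All other entries are zero. Then $\|E\|\le\delta'+B\sqrt{2/N}<\min\{\delta,1/L\}$ for large $N$. Below, $O(\cdot)$ refers to $N\to\infty$ with all other parameters fixed.

The entries of $\tilde y$ are $B\theta$, $\theta$ and $\rho^{-t}$. Hence $\lambda_k=\rho^{k-t}$ for $k\le t+1$. The last coordinate is decoupled and serves only to set $\lambda_0$. By symmetry and the uniqueness of each step, $(\beta_i^k,u_i^k)$ has a common value $(w^k,z^k)$ on the null coordinates and a common value $(b^k,v^k)$ on the signal coordinates. The identity $u^k=\beta^\dag+E(\beta^k-\beta^\dag)$ becomes
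\begin{equation}\label{reduced}
z^k=\delta'w^k+B(\theta-b^k),\qquad v^k=\theta-2Bw^k/N .
\end{equation}

\emph{The first $t$ steps.} For $1\le k\le t$, step \eqref{step} imposes $w^k=D_1z^k+c_1$ and $b^k=D_2v^k+c_2$, with slopes in $[0,L]$ and $|c_1|,|c_2|\le2L\lambda_k$. Substitution in \eqref{reduced} gives
\[
\{1-D_1(\delta'+2B^2D_2/N)\}w^k=O(1).
\]
So $w^k=O(1)$ and $v^k=\theta+O(1/N)$, and the same holds for $k=0$. Consequently $b^k=\ell_{v^{k-1}}(v^k)=T_{\lambda_k}(\theta)+O(1/N)$, and
\[
(1-\delta'D_1)z^k=\delta'c_1+f(\lambda_k)+O(1/N).
\]
For $k=t-1$, this and \eqref{pulse} give $z^{t-1}>\gamma=\gamma\lambda_t$ when $N$ is large. Step $t$ therefore has $D_1=1$ and $c_1=0$, and so $z^t=\rho\nu+O(1/N)$. For large $N$ we conclude that
\begin{equation}\label{osc}
|z^k|/\lambda_{k+1}\in\mathcal I,\qquad v^k>\gamma\rho
\end{equation}
holds at $k=t$.

\emph{The oscillation.} Suppose that \eqref{osc} holds for some $k\ge t$. Since $\lambda_{k+1}\le\rho$, the next step imposes $b^{k+1}=v^{k+1}$ and $w^{k+1}=Dz^{k+1}-c\lambda_{k+1}\sign(z^k)$. With $\delta''=\delta'+2B^2/N$, \eqref{reduced} then gives
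\[
z^{k+1}=\delta''w^{k+1},\qquad w^{k+1}=-\frac{c\lambda_{k+1}\sign(z^k)}{1-\delta''D}\ne0 .
\]
Hence $|z^{k+1}|/\lambda_{k+2}=\nu+O(1/N)$ and $v^{k+1}=\theta+O(1/N)$, uniformly in $k$. For one sufficiently large $N$, \eqref{osc} thus holds for all $k\ge t$, and both null coordinates of $\beta^k$ are nonzero for all $k>t$. If $\varrho=1$, the iterates have period two.

Finally, every nonzero entry of $\beta^\dag$ exceeds $\gamma\rho$, and there is no noise. So $\beta^\dag$ is the KKT point at every level $\lambda_k$ with $k>t$. \qed

\begin{thebibliography}{99}
\bibitem{fanli} J. Fan and R. Li, ``Variable selection via nonconcave penalized likelihood and its oracle properties,'' \emph{J. Amer. Statist. Assoc.}, vol. 96, 2001.
\bibitem{zhang} C.-H. Zhang, ``Nearly unbiased variable selection under minimax concave penalty,'' \emph{Ann. Statist.}, vol. 38, 2010.
\bibitem{shi} Y. Shi, J. Huang, Y. Jiao, and Q. Yang, ``A semi-smooth Newton algorithm for high-dimensional nonconvex sparse learning,'' arXiv:1802.08895.
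\bibitem{qisun} L. Qi and J. Sun, ``A nonsmooth version of Newton's method,'' \emph{Math. Program.}, vol. 58, 1993.
\bibitem{fjl} Q. Fan, Y. Jiao, and X. Lu, ``A primal dual active set algorithm with continuation for compressed sensing,'' arXiv:1312.7039.
\bibitem{snap} J. Huang, Y. Jiao, X. Lu, Y. Shi, and Q. Yang, ``SNAP: A semismooth Newton algorithm for pathwise optimization with optimal local convergence rate and oracle properties,'' arXiv:1810.03814. See also \emph{Signal Process.}, vol. 194, 108432, 2022.
\bibitem{jjl} Y. Jiao, B. Jin, and X. Lu, ``A primal dual active set with continuation algorithm for the $\ell^0$-regularized optimization problem,'' arXiv:1403.0515.
\bibitem{updas} J. Huang, Y. Jiao, B. Jin, J. Liu, X. Lu, and C. Yang, ``A unified primal dual active set algorithm for nonconvex sparse recovery,'' arXiv:1310.1147.
\bibitem{barrios} J. G. Barrios, J. Y. Bello Cruz, O. P. Ferreira, and S. Z. N\'emeth, ``A semi-smooth Newton method for a special piecewise linear system with application to positively constrained convex quadratic programming,'' arXiv:1508.01582.
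\bibitem{armijo} N. F. Armijo, Y. Bello-Cruz, and G. Haeser, ``On the convergence of iterative schemes for solving a piecewise linear system of equations,'' arXiv:2206.06945.
\bibitem{breheny} P. Breheny and J. Huang, ``Coordinate descent algorithms for nonconvex penalized regression, with applications to biological feature selection,'' \emph{Ann. Appl. Statist.}, vol. 5, 2011.
\bibitem{fr} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{wlz} Z. Wang, H. Liu, and T. Zhang, ``Optimal computational and statistical rates of convergence for sparse nonconvex learning problems,'' \emph{Ann. Statist.}, vol. 42, 2014.
\bibitem{zlz} T. Zhao, H. Liu, and T. Zhang, ``Pathwise coordinate optimization for sparse learning: Algorithm and theory,'' \emph{Ann. Statist.}, vol. 46, 2018.
\bibitem{dcn} X. Li, L. Yang, J. Ge, J. Haupt, T. Zhang, and T. Zhao, ``On quadratic convergence of DC proximal Newton algorithm in nonconvex sparse learning,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2017.
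\bibitem{bfh} J.-L. Bouchot, S. Foucart, and P. Hitczenko, ``Hard thresholding pursuit algorithms: Number of iterations,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 41, 2016.
\bibitem{brr} A. Balavoine, C. J. Rozell, and J. Romberg, ``Discrete and continuous-time soft-thresholding with dynamic inputs,'' arXiv:1405.1361.
\bibitem{ndaoud} M. Ndaoud, ``Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach,'' arXiv:2008.12236.
\bibitem{willems} J. C. Willems, ``Dissipative dynamical systems, part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol. 45, 1972.
\bibitem{radzik} T. Radzik, ``Newton's method for fractional combinatorial optimization,'' in \emph{Proc. 33rd IEEE Symp. Found. Comput. Sci.}, 1992.
\end{thebibliography}

\end{document}
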